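# A SHORT PROOF OF THE POLYNOMIAL TIME BOUND FOR THE GENERALIZED INDEPENDENT-FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized independent-flow problem asks for a minimum-cost flow in a network with gains whose supplies and demands lie in two base polyhedra. Suppose that the network has $n$ vertices and $m=\mathrm{O}(n^2)$ arcs, the data are described by integers of absolute value at most $B$, the zero flow is feasible, and an exchange capacity takes $\eta$ time to compute. Eguchi, Fujishige, and Takabatake showed that an optimal flow can then be found in $\tilde{\mathrm{O}}(n^5(n^2+\eta)m\log B)$ time with unit-cost arithmetic. We give a short, self-contained proof of this bound by a different algorithm, which takes $\tilde{\mathrm{O}}(n^5(n+\eta)m\log B)$ time under the same assumptions. The proof consists of the greedy algorithm, a determinant inequality going back to Yamnitsky and Levin, and elementary linear algebra.

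**Keywords:** Generalized flow, independent flow, greedy algorithm, polynomial-time algorithm

## 1. Introduction

In the independent-flow problem of Fujishige [9], the supplies and demands of a network are subject to submodular constraints. In the generalized minimum-cost flow problem, for which Wayne [13] gave a combinatorial polynomial-time algorithm, every arc scales the flow it carries by a gain factor. Eguchi, Fujishige, and Takabatake [8] joined the two models and proved a polynomial time bound for the resulting problem [8, Theorem 4.11].

Their proof works in residual networks. It needs an exchange theorem for pairs of bases, the decomposition of circulations into unit-gain cycles and bicycles, and an algorithm for linear systems with two variables per inequality. To pass from an approximate optimum to an exact one, it shrinks the components of lattices of tight sets, lifts bicycles back by a case analysis, and computes step lengths in aggregated submodular systems.

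Polynomial solvability also follows from the theory of linear programming with oracles, due to Grötschel, Lovász, and Schrijver [10] and refined by Dadush, Végh, and Zambelli [4]. That route requires a general cutting-plane method and a further procedure for identifying lower-dimensional faces.

The proof given here needs none of these results. Once the flow is decoupled from the supplies and demands, any linear function can be minimized greedily. We take convex combinations of greedy solutions in which the violations of flow conservation cancel. Each new greedy solution increases a certain determinant by a fixed factor, and a large determinant forces the combination to be nearly optimal. Removing linear dependences then makes it exactly optimal. Submodularity enters only through the fact that tight sets are closed under intersection. What we reprove is the time bound of [8]; our algorithm uses Gaussian elimination and does not cancel circuits.

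The ingredients are classical. The reformulation is that of Dantzig and Wolfe [5], and the greedy algorithm is due to Edmonds [7]. The update rule and Lemma 2.2 are a matrix form of the simplices method of Yamnitsky and Levin [14]. Recovering multipliers from a cutting-plane method goes back to Burrell and Todd [2] and was developed by Nemirovski, Onn, and Rothblum [12]; Cox [3] applied it to the decomposition of linear programs. Lee, Sidford, and Wong [11] treated ordinary submodular flows by cutting planes and optimization oracles. The division into approximation and purification follows [8, 13]. Our contribution is to arrange these ideas so that the time bound can be proved from first principles in a few pages.

Section 2 proves two preliminary lemmas. Section 3 states the problem and reformulates it. Section 4 gives the algorithm and the main theorem. Two appendices, not needed for that theorem, dispense with the initial feasible flow and control the lengths of the numbers.

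## 2. Definitions and Preliminaries

We write $\chi_i$ for the unit vector with index $i$, and $x(X)=\sum_{i\in X}x(i)$. The notation $\tilde{\mathrm{O}}$ suppresses powers of $\log(m+n)$.

### 2.1. Submodular systems

A *submodular system* $(\mathcal D,f)$ on a finite set $E$ consists of a family $\mathcal D\subseteq 2^E$ and a function $f:\mathcal D\to\mathbf R$. The family contains $\emptyset$ and $E$ and is closed under union and intersection. The function satisfies $f(\emptyset)=0$ and $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$. Its *base polyhedron* is

$$\mathrm B(f)=\{x\in\mathbf R^E \mid x(X)\le f(X)\ (X\in\mathcal D),\ x(E)=f(E)\}.$$

For $x\in \mathrm B(f)$, a set $X\in\mathcal D$ is *$x$-tight* if $x(X)=f(X)$. Since $f-x$ is nonnegative and submodular, the intersection of two $x$-tight sets is $x$-tight. For distinct $i,j\in E$, the *exchange capacity*

$$\tilde{\mathrm c}(x,i,j)=\min\{f(X)-x(X)\mid X\in\mathcal D,\ i\in X,\ j\notin X\}$$

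is the length of the longest step from $x$ along $\chi_i-\chi_j$ within $\mathrm B(f)$, where $\min\emptyset=+\infty$. Let $\eta\ge1$ be the time needed to compute it.

As $\mathrm B(f)$ may be unbounded, we run the greedy algorithm inside a box.

**Lemma 2.1:** *Let $f$ and $h:E\to\mathbf R_+$ be integer-valued, and suppose that an integral point of*

$$K=\{x\in \mathrm B(f)\mid -h\le x\le h\}$$

*is given. For any $\pi\in\mathbf R^E$, an integral maximizer of $\pi^\top x$ over $K$ can be found in $\mathrm O(|E|^2\eta)$ time.*

(Proof) Number the elements of $E$ so that $\pi(1)\ge\pi(2)\ge\cdots$. Starting from the given point $x$, perform rounds $i=1,\dots,|E|$. In round $i$, for each $j>i$ in turn, move $x$ along $\chi_i-\chi_j$ by

$$\min\{\tilde{\mathrm c}(x,i,j),\ h(i)-x(i),\ h(j)+x(j)\}.$$

The point stays integral and in $K$. After this move, either $x(i)=h(i)$, or $x(j)=-h(j)$, or some tight set contains $i$ but not $j$. The remaining moves of round $i$ preserve each of these conditions. Hence the point $x^i$ reached at the end of round $i$ admits no positive step in $K$ along any $\chi_i-\chi_j$ with $j>i$.

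We use the following observation twice.

(∗) *If $y,y'\in K$ agree on $1,\dots,i-1$ and $y(i)<y'(i)$, then $y$ admits a positive step in $K$ along $\chi_i-\chi_j$ for some $j>i$.*

Indeed, let $X$ be the smallest $y$-tight set containing $i$. Since $y'(X)\le f(X)=y(X)$, some $j\in X$ has $y(j)>y'(j)$, and necessarily $j>i$. Every $y$-tight set containing $i$ contains $j$, and we have $y(i)<h(i)$ and $y(j)>-h(j)$. This proves (∗).

Let $x$ be the final point, and let $y$ be the lexicographically largest maximizer. Suppose that they first differ at $i$, and note that $x$ and $x^i$ agree on $1,\dots,i$. If $x(i)<y(i)$, then (∗) contradicts the property of $x^i$. If $y(i)<x(i)$, then (∗) yields a maximizer lexicographically larger than $y$. Thus $x=y$. □

### 2.2. A determinant inequality

Let $d\ge1$ and $b=(0,\dots,0,1)^\top\in\mathbf R^{d+1}$. Call a square matrix $M$ with columns indexed by $0,\dots,d$ *admissible* if it is nonsingular and all entries of $w=M^{-1}b$ are positive. Its *potential* is

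$$\Phi(M)=|\det M|\;w_0w_1\cdots w_d .$$

The following update is that of Yamnitsky and Levin [14]. It selects a column by the ratio test of the simplex method, but only adds a small multiple of the entering vector to it.

**Lemma 2.2:** *Let $M$ be admissible, $w=M^{-1}b$, and $p=Mu$, where $\sum_i u_i/w_i\le0$. Let $k$ maximize $u_k/w_k$, and suppose that $u_k>0$. Obtain $M'$ by adding $\sigma p$ to column $k$ of $M$, where*

$$\frac1{4d^2}\le\sigma u_k\le\frac1{2d^2}.$$

*Then $M'$ is admissible, $(M')^{-1}b\ge w/2$, and $\Phi(M')\ge\bigl(1+\frac1{10d^2}\bigr)\Phi(M)$.*

(Proof) Put $s=\sigma u_k$, so that $\det M'=(1+s)\det M$. Put $\theta=\sigma w_k/(1+s)$ and $w'=w-\theta u$. Then $w'_k=w_k/(1+s)$, and hence

$$M'w'=Mw'+\sigma w'_kp=(b-\theta p)+\theta p=b.$$

Write $w'_i=(1-t_i)w_i$ with $t_i=\theta u_i/w_i$. We have $\sum_i t_i\le0$. The largest $t_i$ is $t=t_k=s/(1+s)$, which lies between $1/(5d^2)$ and $1/(2d^2)$. In particular $w'\ge w/2$, and $M'$ is admissible.

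Let $\tau$ be the sum of the positive $t_i$ with $i\ne k$. The negative $t_i$ sum to at most $-(\tau+t)$. There is at least one of them, so $\tau+t\le dt<1$. Using $(1+s)(1-t)=1$ and grouping the other factors by the sign of $t_i$, we get

$$\frac{\Phi(M')}{\Phi(M)}=\prod_{i\ne k}(1-t_i)\ge(1-\tau)(1+\tau+t)=1+t-\tau(\tau+t)\ge1+t-d^2t^2\ge1+\frac t2 .$$

Since $t\ge 1/(5d^2)$, the lemma follows. □

## 3. The Generalized Independent-Flow Problem

### 3.1. Problem description

Let $(V,A)$ be a directed graph with $n$ vertices and $m\ge1$ arcs. Each arc $a$ has a capacity $c(a)\ge0$, a gain $\alpha(a)>0$, and a cost $\gamma(a)$. For $\varphi\in\mathbf R^A$ put

$$\gamma(\varphi)=\sum_{a\in A}\gamma(a)\varphi(a),\qquad \partial\varphi(v)=\sum_{a\text{ leaving }v}\varphi(a)-\sum_{a\text{ entering }v}\alpha(a)\varphi(a).$$

Submodular systems $(\mathcal D^+,f^+)$ and $(\mathcal D^-,f^-)$ are given on disjoint sets $S^+,S^-\subseteq V$. Define

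$$P=\{x\in\mathbf R^V\mid x|_{S^+}\in \mathrm B(f^+),\ -x|_{S^-}\in \mathrm B(f^-),\ x=0\text{ outside }S^+\cup S^-\}.$$

A flow $\varphi$ is *feasible* if $0\le\varphi\le c$ and $\partial\varphi\in P$. The problem is to find an *optimal* flow, that is, a feasible flow of minimum cost. We denote that cost by $\gamma^*$.

We work under the assumptions of [8].

- **(A1)** The functions $c,\gamma,f^\pm$ are integer-valued, and each gain is a ratio of positive integers. All these integers have absolute value at most a given integer $B\ge2$.
- **(A2)** The zero flow is feasible.
- **(A3)** An arithmetic operation or comparison takes unit time, and an exchange capacity takes $\eta$ time.

We will need exchange capacities only for the two given systems, and only at integral bases.

### 3.2. Mixtures

Let $W$ be the set of end-vertices of arcs, and put $d=|W|\le\min\{n,2m\}$. We identify $\mathbf R^d=\mathbf R^W$ with the vectors in $\mathbf R^V$ that vanish outside $W$. Put $U=mB^2$. Whenever $0\le\varphi\le c$, we have $\partial\varphi\in\mathbf R^W$, $\|\partial\varphi\|_\infty\le U$, and $|\gamma(\varphi)|\le U$. Consider the polytope

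$$Q=\{(\varphi,x)\in\mathbf R^A\times\mathbf R^W\mid 0\le\varphi\le c,\ x\in P,\ \|x\|_\infty\le U\}.$$

A point $z=(\varphi,x)$ of $Q$ has *cost* $\gamma(z)=\gamma(\varphi)$ and *imbalance* $e(z)=\partial\varphi-x$. Feasible flows correspond exactly to the points of $Q$ with zero imbalance.

**Lemma 3.1:** *Every linear function has an integral minimizer over $Q$, and one can be found in $\mathrm O(n^2\eta+m)$ time. In particular, $Q$ is the convex hull of its integral points.*

(Proof) The variables $\varphi(a)$ and the blocks $x|_{S^+}$ and $-x|_{S^-}$ can be optimized separately. Set each $\varphi(a)$ to $0$ or $c(a)$ according to the sign of its coefficient. To each block apply Lemma 2.1, with $h=U$ on $W$ and $h=0$ elsewhere, starting from $\mathbf 0$ by (A2). The last assertion holds because each vertex of $Q$ is the unique minimizer of some linear function. □

Fix the integers

$$D=B^m(d+1)!\,(2U)^d,\qquad R=3UD .$$

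Since $d\le2m$, we have $\log D=\mathrm O(m\log(mB))$.

An *atom* is either an integral point of $Q$ or one of $d+1$ *dummies* $z_0,\dots,z_d$, which serve to start the algorithm. The dummies are formal symbols with cost $R$ and imbalances

$$e(z_0)=(-1,\dots,-1),\qquad e(z_i)=\chi_i\quad(i=1,\dots,d).$$

Every atom has an integral cost that is at least $-U$, and satisfies $\|e(z)\|_\infty\le2U$. For a nonnegative vector $\lambda$ indexed by the atoms, put

$$|\lambda|=\sum_z\lambda(z),\qquad e(\lambda)=\sum_z\lambda(z)e(z),\qquad\gamma(\lambda)=\sum_z\lambda(z)\gamma(z).$$

Such a vector is stored as a list of atoms with positive weights, repetitions being allowed.

We call $\lambda$ a *mixture* if $|\lambda|=1$ and $e(\lambda)=\mathbf 0$. If a mixture contains no dummy, then $\sum_z\lambda(z)z$ is a point of $Q$ with zero imbalance. Its first component $\varphi_\lambda$ is therefore a feasible flow of cost $\gamma(\lambda)$. Conversely, by Lemma 3.1 every feasible flow arises in this way.

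## 4. Algorithms

We first compute a mixture whose cost is at most slightly above $\gamma^*$, and then turn it into an optimal flow.

### 4.1. An algorithm for approximation

The algorithm keeps nonnegative weight vectors $\lambda_0,\dots,\lambda_d$ on the atoms, together with an admissible matrix $M$. Column $i$ of $M$ has the form

$$(e(\lambda_i),\,r_i)\quad\text{with}\quad r_i\ge\gamma(\lambda_i)-\gamma^*|\lambda_i| . \tag{4.1}$$

Thus $r_i$ bounds the excess cost of $\lambda_i$. The value $\gamma^*$ appears only in the analysis.

**Algorithm_Mix**

**Input:** The network and $\epsilon$ with $0<\epsilon<1$.

**Output:** A mixture of cost at most $\gamma^*+\epsilon$.

**Step 1:** For $i=0,\dots,d$, put $\lambda_i\leftarrow\chi_{z_i}$ and let column $i$ of $M$ be $(e(z_i),2R)$.

**Step 2:** Put $w\leftarrow M^{-1}b$ and $\Lambda\leftarrow\sum_iw_i|\lambda_i|$. If $\Lambda\ge1/\epsilon$, return $\Lambda^{-1}\sum_iw_i\lambda_i$.

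**Step 3:** Solve $y^\top M=\frac1{d+1}(1/w_0,\dots,1/w_d)$, and let $\pi$ consist of the first $d$ entries of $y$. Find an integral $z\in Q$ minimizing $\gamma(z)+\pi^\top e(z)$ over $Q$. If $e(z)=\mathbf 0$, return $\chi_z$.

**Step 4:** Put $p\leftarrow(e(z),-\pi^\top e(z))$ and $u\leftarrow M^{-1}p$. Choose $k$ maximizing $u_k/w_k$, and put $\sigma\leftarrow1/(2d^2u_k)$. Add $\sigma p$ to column $k$ of $M$, add $\sigma\chi_z$ to $\lambda_k$, and go to Step 2.

**End**

**Lemma 4.1:** *Throughout Algorithm_Mix, $M$ is admissible and satisfies (4.1). Each execution of Step 4 multiplies $\Phi(M)$ by at least $1+1/(10d^2)$. Any output is a mixture of cost at most $\gamma^*+\epsilon$.*

(Proof) The initial columns sum to $2R(d+1)b$. Replacing column $0$ by this sum shows that $|\det M|=2R(d+1)$. So the initial matrix is admissible, with

$$w_i=\frac1{2R(d+1)},\qquad\Phi(M)=(2R(d+1))^{-d}. \tag{4.2}$$

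It satisfies (4.1) because $2R\ge R+U\ge R-\gamma^*$.

In Step 3, comparing $z$ with the point of $Q$ given by an optimal flow shows that

$$\gamma(z)+\pi^\top e(z)\le\gamma^*. \tag{4.3}$$

If $e(z)=\mathbf 0$, then $\chi_z$ is a mixture of cost at most $\gamma^*$.

Otherwise we reach Step 4. The last entry of $y$ is $y^\top b=y^\top Mw=1$, so $y=(\pi,1)$ and

$$\frac1{d+1}\sum_i\frac{u_i}{w_i}=y^\top Mu=y^\top p=0 .$$

Since $u\ne\mathbf 0$, this gives $u_k>0$. Lemma 2.2 now shows that $M$ stays admissible and that $\Phi(M)$ grows as claimed. By (4.3), the last entry of $p$ is at least $\gamma(z)-\gamma^*$, so (4.1) is preserved.

Finally, in Step 2 let $\lambda=\sum_iw_i\lambda_i$, so that $|\lambda|=\Lambda$. By (4.1), the equation $Mw=b$ gives $e(\lambda)=\mathbf 0$ and $\gamma(\lambda)-\gamma^*\Lambda\le1$. Hence $\lambda/\Lambda$ is a mixture of cost at most $\gamma^*+1/\Lambda$. □

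**Lemma 4.2:** *Algorithm_Mix stops after $\mathrm O(d^3\log(D/\epsilon))$ iterations, each taking $\mathrm O(n^2\eta+d^3+m)$ time.*

(Proof) The matrix $H=M\operatorname{diag}(w)$ has $|\det H|=\Phi(M)$, and its columns sum to $b$. Replacing column $0$ by $b$ and expanding along it, we obtain

$$\Phi(M)=\bigl|\det\bigl(w_1e(\lambda_1),\dots,w_de(\lambda_d)\bigr)\bigr|\le d!\,(2U\Lambda)^d\le D\Lambda^d .$$

If the algorithm passes Step 2 after $T$ executions of Step 4, then $\Lambda<1/\epsilon$. So Lemma 4.1 and (4.2) give

$$\Bigl(1+\frac1{10d^2}\Bigr)^T\le D\Bigl(\frac{2R(d+1)}{\epsilon}\Bigr)^d\le D\Bigl(\frac{3D^2}{\epsilon}\Bigr)^d .$$

Hence $T=\mathrm O(d^3\log(D/\epsilon))$. An iteration solves three linear systems of order $d+1$, applies Lemma 3.1 once, appends one entry to a list $\lambda_k$, and updates the stored sum $|\lambda_k|$. □

### 4.2. An algorithm for purification

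Call a mixture *basic* if the vectors $(e(z),1)$ of its listed atoms are linearly independent. Purification is the usual proof of Carathéodory's theorem.

**Lemma 4.3:** *From a mixture with $\ell$ listed atoms we can compute, in $\mathrm O(\ell d^3)$ time, a basic mixture of no greater cost that uses only atoms from the list.*

(Proof) Take $d+2$ listed atoms, or all of them if there are fewer. If their vectors $(e(z),1)\in\mathbf R^{d+1}$ are independent, we have taken the whole list and the mixture $\lambda$ is basic.

Otherwise Gaussian elimination gives a nonzero $\nu$, supported on these entries, with $\sum_z\nu(z)(e(z),1)=\mathbf 0$. Choose its sign so that $\sum_z\nu(z)\gamma(z)\le0$. The entries of $\nu$ sum to zero, so one of them is negative. Replace $\lambda$ by $\lambda+\beta\nu$, with $\beta$ as large as nonnegativity allows. This is a mixture of no greater cost with a shorter list, and we repeat. □

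**Lemma 4.4:** *If $\lambda$ is a basic mixture with $\gamma(\lambda)<\gamma^*+D^{-2}$, then $\lambda$ contains no dummy and $\varphi_\lambda$ is an optimal flow.*

(Proof) We first show that the weights of any basic mixture have a common denominator at most $D$. They solve a nonsingular square subsystem of the equations $e(\lambda)=\mathbf 0$, $|\lambda|=1$, whose determinant has absolute value at most $(d+1)!\,(2U)^d$. Multiply the equation of each vertex $v$ by the product of the denominators of the gains of the arcs entering $v$. The system becomes integral. Since each arc enters just one vertex, the determinant grows by a factor of at most $B^m$. Cramer's rule proves the claim. Consequently the cost of a basic mixture also has denominator at most $D$.

If $\lambda$ contained a dummy, its weight would be at least $1/D$. Then $\gamma(\lambda)\ge R/D-U=2U\ge\gamma^*+1$, a contradiction. So $\varphi_\lambda$ is feasible, and $\gamma(\lambda)\ge\gamma^*$.

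An optimal flow comes from a mixture without dummies. Lemma 4.3 turns this into a basic mixture without dummies, whose cost must still be $\gamma^*$. Thus $\gamma(\lambda)$ and $\gamma^*$ are fractions with denominators at most $D$. They differ by less than $D^{-2}$, so they are equal. □

We can now prove the main theorem.

**Theorem 4.5:** *Under (A1)–(A3), an optimal generalized independent flow can be found in*

$$\mathrm O\bigl(n^3(n^2\eta+n^3+m)\,m\log(mB)\bigr) \tag{4.4}$$

*time. For $m=\mathrm O(n^2)$ this is $\tilde{\mathrm O}(n^5(n+\eta)m\log B)$.*

(Proof) Run Algorithm_Mix with $\epsilon=1/(3D^2)$. By Lemma 4.2 it performs $T=\mathrm O(d^3\log D)=\mathrm O(n^3m\log(mB))$ iterations, and so runs within the time (4.4). By Lemma 4.1 it returns a mixture of cost less than $\gamma^*+D^{-2}$, which lists at most $T+d+1$ atoms. Lemma 4.3 gives a basic mixture $\lambda$ of no greater cost in $\mathrm O((T+d)d^3)$ time. By Lemma 4.4, $\varphi_\lambda$ is optimal, and it takes $\mathrm O(dm)$ time to form. □

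The bound $\tilde{\mathrm O}(n^5(n^2+\eta)m\log B)$ of [8] also presupposes $m=\mathrm O(n^2)$, which is used in the last step of the proof of Lemma 4.5 there. For arbitrary $m$ that proof gives $\tilde{\mathrm O}(n^3(m+n^2)(\eta+m+n^2)m\log B)$, and (4.4) lies within this bound as well.

## 5. Concluding Remarks

We have obtained the time bound of [8] without residual networks, cycles, or bicycles. The bound is weakly polynomial. Our aim has been a short proof, and we do not claim to match the speed of the advanced cutting-plane methods used in [4, 11].

## Appendix A

No separate search for a feasible flow is needed. In place of (A2), suppose that we have an integral base of each submodular system with entries at most $2B\le U$ in absolute value. The greedy bases used in [8, Appendix A] are of this kind. Take $W=V$ and $d=n$, and start from these bases in Lemma 3.1.

If a feasible flow exists, then $|\gamma^*|\le U$ and all the lemmas hold unchanged. The final mixture then has no dummy and gives an optimal flow.

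If none exists, the algorithm still ends with a basic mixture, since admissibility, the growth of $\Phi$, and the imbalance equations do not involve $\gamma^*$. This mixture must contain a dummy, and we report infeasibility.

In either case the time is $\mathrm O(n^3(n^2\eta+n^3+m)(m+n)\log(mnB))$.

## Appendix B

Theorem 4.5 counts arithmetic operations, as does [8]. Bartels [1] observed that the simplices method needs rounding to keep its numbers short. We show that a rounded version of our algorithm uses polynomially many bit operations and exchange capacities.

Keep $\epsilon=1/(3D^2)$, omit the test $e(z)=\mathbf 0$ in Step 3, and change Step 4 as follows.

1. Before computing $u$, round the last entry of $p$ down to an integer multiple of $\epsilon$.
2. If $u\le\mathbf 0$, return $\mu/|\mu|$, where $\mu=\chi_z-\sum_iu_i\lambda_i$.
3. Otherwise round $\sigma$ down to an integer power of $2$ before the update.

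Now $y^\top p\le0$, so Lemma 2.2 still applies, and (4.1) holds with $\gamma^*+\epsilon$ in place of $\gamma^*$. When $u\le\mathbf 0$, the identity $p-Mu=\mathbf 0$ gives $e(\mu)=\mathbf 0$ and $\gamma(\mu)\le(\gamma^*+\epsilon)|\mu|$. The bound on the number of iterations is unchanged, and every output is a mixture of cost at most $\gamma^*+2\epsilon<\gamma^*+D^{-2}$. So the algorithm remains correct.

Call a quantity *moderate* if its entries have absolute value at most $2^q$, where $q$ is a polynomial in $m$ and $\log B$ that does not depend on the iteration. Consider an iteration that passes Step 2, so that $\Lambda<1/\epsilon$, and let $H=M\operatorname{diag}(w)$.

The entries in the first $d$ rows of $H$ have absolute value at most $2U\Lambda$. Those in the last row sum to $1$, and are at least $-3U\Lambda$ by the modified (4.1). Thus $H$ is moderate. Since $|\det H|$ is at least its initial value in (4.2), $H^{-1}$ is moderate too. Hence so are $y^\top=\frac1{d+1}(1,\dots,1)H^{-1}$ and $p$. As $|\lambda_i|\ge1$, we have $w_i\le\Lambda$. Therefore $u=\operatorname{diag}(w)H^{-1}p$ and $1/\sigma\le4d^2u_k$ are moderate.

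By Lemma 2.2, each update leaves at least half of each $w_i$. So $1/w_i$ and $|\lambda_i|\le\Lambda/w_i$ are moderate, and hence so is every $\sigma$ used in an earlier iteration. Because of the rounding, all earlier $\sigma$ and $p$ thus have polynomial length. The same follows for the current $M$ and $\lambda_i$, which are formed from their initial values by adding the terms $\sigma p$ and $\sigma\chi_z$. The current iteration, and the output if the algorithm stops next, are computed from these data by a constant number of Gaussian eliminations, sums, and roundings. Gaussian elimination can be done with polynomially many bit operations [6].

In Lemma 4.3, each $\nu$ depends only on the atoms and can be taken integral of polynomial length. A step multiplies the common denominator of the weights by the absolute value of one entry of $\nu$, and the weights stay in $[0,1]$. So their lengths remain polynomial throughout purification.
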